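# Primal Central Paths and Weighted Riemannian Distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov and Nemirovski proved that the primal central path of a $\nu$-self-concordant barrier is at most $O(\nu^{1/4})$ times longer than a shortest curve in the Hessian metric. We replace this factor by a weight that depends on where the competing curve runs. For any nondegenerate self-concordant function, barrier or not, an arc of the central path has length at most $5\int_\gamma\sqrt{1+\Omega}$. Here $\gamma$ is any curve from the start of the arc to its final objective level, and $\Omega$ is the functional proximity to the arc. Consequently, an arc whose ends are at distance $\sigma$ has length at most $20(e^{\sigma/4}-1)$, with no dependence on $\nu$. For a barrier and a nonnegative increasing path parameter, the weight can be truncated at $\nu^{1/4}$, with 12 in place of 5. In this setting, for $\nu\ge3$, we show that the weight is optimal up to a constant factor, and we find the worst-case length at every distance. It is of order $e^{\sigma/4}-1$ for $\sigma\le\ln\nu$, and equals $\sqrt{(1+\sqrt\nu)/2}\,(\sigma-\ln\nu)+O(\nu^{1/4})$ for $\sigma\ge\ln\nu$.

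**Keywords** Riemannian geometry · Convex optimization · Interior-point methods · Central path · Self-concordant functions · Proximity measures

**Mathematics Subject Classification** 52A41 · 53C22 · 90C25 · 90C51 · 90C60

## 1 Introduction

A path-following method solves a convex problem by staying close to a curve of minimizers. Let $f$ be a nondegenerate self-concordant function on an open convex subset $Q$ of a finite-dimensional space $E$ (definitions are in Sect. 2), and let $g\in E^*$ be nonzero. We consider an arc of the *central path*

$$x(t)=\operatorname*{argmin}_{x\in Q}\big\{f_t(x)=f(x)-t\langle g,x\rangle\big\},\qquad t_0\le t\le t_1, \tag{1.1}$$

where $t_0<t_1$ and the minimizers are assumed to exist. Such arcs appear in several tasks:

- To minimize $\langle c,x\rangle$ over $\operatorname{cl}Q$, one takes a barrier $f$ and $g=-c$, and increases $t\ge0$.
- To minimize $f$ itself from a point $\bar x$, one takes $g=f'(\bar x)$ and moves from $t=1$ to $t=0$.
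- To reach an affine plane from the minimizer of $f$, one follows the central path of a suitable restriction of $f$.

The *Riemannian length* of a piecewise continuously differentiable curve $\gamma$ in $Q$ is $\int\langle f''(\gamma)\gamma',\gamma'\rangle^{1/2}$. Throughout, $\rho$ denotes the length of the arc (1.1).

**Definition 1.1** The *Riemannian distance* $\sigma(x,y)$ is the greatest lower bound on the lengths of curves in $Q$ from $x$ to $y$. For $X\subseteq Q$ we put $\sigma(x,X)=\inf_{y\in X}\sigma(x,y)$.

Nesterov and Todd [5] related these quantities to complexity. A short-step method traces the arc in $O(1+\rho)$ Newton steps, whereas any sequence of short steps from $x$ to $y$ has at least a constant times $\sigma(x,y)$ terms. They also proved that primal-dual central paths are within a factor $\sqrt2$ of the shortest curves.

The primal case was treated by Nesterov and Nemirovski. By Theorem 4.1 in [4], if $f$ is a $\nu$-self-concordant barrier and $t_0\ge0$, then

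$$\rho\le\ln2+\nu^{1/4}\sqrt{\sigma(\sigma+\ln12)},\qquad \sigma=\sigma(x(t_0),x(t_1)). \tag{1.2}$$

For bounded $Q$ they also compared $\rho$ with the distance to a target set, at the cost of extra terms $\ln\nu$.

Without the barrier property, the bounds in [4, Sect. 5.1] and in Dvurechensky and Nesterov [1] involve the variation of $f$. Sharon and Kuhnle [6] bound the ratio of length to distance for such paths by an exponential of the Riemannian diameter, which is infinite in our setting. They also show that the worst ratio for a sum of $n$ one-dimensional logarithms has order $\sqrt{\ln n}$.

Inequality (1.2) does not tell us what a curve must do in order to beat the central path. A classical picture from hyperbolic geometry suggests an answer.

*Example 1.1* Let $f(\xi,\eta)=\eta-\ln(\eta-\xi^2)$ and $g=(1,0)$. In the coordinates $\xi$ and $u=\eta-\xi^2$, we have $f=\xi^2+u-\ln u$, and the metric is $du^2/u^2+2\,d\xi^2/u$. The central path is the horocycle $u=1$, $\xi=t/2$. Its arc $0\le\xi\le M$ has length $\sqrt2M$.

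The parallel curve at height $u>1$ is $\sqrt u$ times shorter. On it, $f$ exceeds its central value by $u-1-\ln u$, and reaching it costs $\ln u$. For $M>1$, the choice $u=M^2$ gives $\sigma\le4\ln M+\sqrt2$. Thus $\rho$ can grow like $e^{\sigma/4}$.

Our aim is to prove that this trade-off holds for every nondegenerate self-concordant function. We measure proximity to the arc in terms of function values, as is customary for long-step methods:

$$\Omega(y)=\min_{t_0\le t\le t_1}\big[f_t(y)-f_t(x(t))\big]. \tag{1.3}$$

Let $\gamma$ be any curve from $x(t_0)$ to the set

$$H=\{y\in Q:\langle g,y\rangle\ge\langle g,x(t_1)\rangle\}.$$

Our main result, Theorem 4.1, consists of the two inequalities

$$\rho\le5\int_\gamma\sqrt{1+\Omega},\qquad \rho\le12\int_\gamma\sqrt{\min\{1+\Omega,\sqrt\nu\}}, \tag{1.4}$$

where integration is with respect to arc length. The first needs only self-concordance. The second holds under the assumptions of (1.2), and it contains the $O(\nu^{1/4})$ estimate.

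In particular, a curve confined to $\{\Omega\le\Delta\}$ gains at most a factor $5\sqrt{1+\Delta}$, however large $\nu$ is. Since leaving the path takes time, we also obtain $\rho\le20(e^{\sigma/4}-1)$. At $\sigma=\frac12\ln\nu$, for instance, this is $O(\nu^{1/8})$, while (1.2) gives $O(\nu^{1/4}\ln\nu)$. We have not optimized absolute constants, so (1.2) can be numerically smaller than these bounds.

Section 2 recalls the necessary facts and proves two inequalities for the marginal function of $f$. Section 3 bounds Riemannian distances from below. Section 4 proves (1.4) and derives bounds in terms of distance alone. Section 5 gives matching examples for all $\nu\ge3$, which show that the worst-case length changes from exponential to linear growth at $\sigma=\ln\nu$. Section 6 returns to the three tasks listed above.

## 2 Self-Concordant Functions and Their Marginals

A convex function $f\in C^3(Q)$ is *self-concordant* if its sublevel sets are closed in $E$ and

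$$|D^3f(x)[h,h,h]|\le2\langle f''(x)h,h\rangle^{3/2},\qquad x\in Q,\ h\in E.$$

We always assume that $f$ is *nondegenerate*, that is, $f''$ is positive definite. The local norms are

$$\|h\|_x=\langle f''(x)h,h\rangle^{1/2},\qquad \|s\|_x^*=\langle s,[f''(x)]^{-1}s\rangle^{1/2}.$$

The function is a *$\nu$-self-concordant barrier*, $\nu\ge1$, if also $\|f'(x)\|_x^*\le\sqrt\nu$ on $Q$. Put

$$D(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle,$$

$$\omega(r)=r-\ln(1+r)\quad(r\ge0),\qquad \omega_*(r)=-r-\ln(1-r)\quad(0\le r<1).$$

The following facts are standard; see [2, Sect. 4.1] and [3, Chap. 2].

**Proposition 2.1** (i) *For $x,y\in Q$,*

$$D(y,x)\ge\omega(\|y-x\|_x). \tag{2.1}$$

(ii) *If $x\in Q$ and $\|y-x\|_x<1$, then $y\in Q$ and*

$$D(y,x)\le\omega_*(\|y-x\|_x). \tag{2.2}$$

(iii) *The Legendre transform $f_*$ is nondegenerate and self-concordant on the open convex set $f'(Q)$. Its gradient is the inverse of $f'$, and $f_*''(f'(x))=[f''(x)]^{-1}$. Inequality (2.1) for $f_*$ reads*

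$$D(y,x)\ge\omega(\|f'(y)-f'(x)\|_y^*). \tag{2.3}$$

Call $z(y)=\langle g,y\rangle$ the *level* of $y$. On the open interval $z(Q)$ define the *marginal function*

$$m(\zeta)=\min\{f(y):y\in Q,\ z(y)=\zeta\}.$$

By (2.1), $f_{t_0}$ has compact sublevel sets, so the minimum is attained. At the minimizer $f'=tg$ for some $t$. Thus the whole central path meets every level. Differentiating $f'(x(t))=tg$, we get

$$\frac{d}{dt}z(x(t))=\big(\|g\|^*_{x(t)}\big)^2=\|x'(t)\|_{x(t)}^2,\qquad m'(z(x(t)))=t.$$

Hence $m\in C^2$, $m''>0$, and the length of the path between two levels is the integral of $\sqrt{m''}$ between them.

Let $z_i=z(x(t_i))$, $i=0,1$. For $y\in Q$, let $\bar z(y)$ be the point of $[z_0,z_1]$ nearest to $z(y)$, and put

$$\bar t(y)=m'(\bar z(y))\in[t_0,t_1],\qquad R(y)=\int_{z_0}^{\bar z(y)}\sqrt{m''(\zeta)}\,d\zeta .$$

The function $R$ measures progress along the arc: $R(x(t_0))=0$, and $R=\rho$ on $H$.

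The expression minimized in (1.3) equals $D(y,x(t))$, and its derivative in $t$ is $z(x(t))-z(y)$. Together with convexity of $m$, this gives

$$\Omega(y)=D\big(y,x(\bar t(y))\big)\ge f(y)-m(z(y)), \tag{2.4}$$

with equality when $z(y)\in[z_0,z_1]$.

The next two lemmas use the Cauchy inequality with a weight whose reciprocal has a logarithmic integral. This device comes from [4, Lemma 4.1]. Here we apply it to $m$, which can be bounded by the values of $f$ at points far from the path.

**Lemma 2.1** *Let $y\in Q$, $z=z(y)$, $\delta=\|g\|_y^*$ and $0<\alpha\le\frac23$. Then*

$$\int_{z-\alpha\delta}^{z+\alpha\delta}\sqrt{m''(\zeta)}\,d\zeta\le2\sqrt{\ln5}\,\sqrt{\Omega(y)+\tfrac94\alpha^2}. \tag{2.5}$$

*Proof* Let $\theta=\frac54\alpha\le\frac56$ and $h=\delta^{-1}[f''(y)]^{-1}g$. Since $\|h\|_y=1$, the points $y\pm\theta h$ lie in $Q$. Their levels are $z\pm\theta\delta$. By (2.2) and (2.4),

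$$\begin{aligned}\int_{z-\theta\delta}^{z+\theta\delta}(\theta\delta-|\zeta-z|)\,m''(\zeta)\,d\zeta&=m(z+\theta\delta)+m(z-\theta\delta)-2m(z)\\&\le f(y+\theta h)+f(y-\theta h)-2m(z)\\&\le2\Omega(y)+2\omega_*(\theta).\end{aligned}$$

The ratio $\omega_*(\theta)/\theta^2$ is increasing and $\omega_*(\frac56)<1$. Therefore $\omega_*(\theta)\le(\frac65\theta)^2=\frac94\alpha^2$. Finally,

$$\int_{z-\alpha\delta}^{z+\alpha\delta}\frac{d\zeta}{\theta\delta-|\zeta-z|}=2\ln\frac{\theta}{\theta-\alpha}=2\ln5,$$

and the Cauchy inequality gives (2.5). □

For a $\nu$-self-concordant barrier, define

$$S(u,v)=\frac{f(v)-f(u)}{\sqrt\nu}+\ln\big(1+\|v-u\|_v\big).$$

**Lemma 2.2** *Let $f$ be a $\nu$-self-concordant barrier and $t_0\ge0$. If $u,v\in Q$ and $R(v)>R(u)$, then*

$$R(v)-R(u)\le\nu^{1/4}\left[\frac{S(u,v)}2+\ln2+\frac{\Omega(u)}{2\sqrt\nu}\right]. \tag{2.6}$$

*Proof* The assumption implies $z(u)\le\bar z(u)<\bar z(v)\le z(v)$. Put

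$$\hat v=v+\frac{v-u}{2\|v-u\|_v}\in Q,\qquad \hat z=z(\hat v)>z(v).$$

By (2.2), $f(\hat v)-f(v)\le\frac12\sqrt\nu+\omega_*(\frac12)\le\sqrt\nu\ln2$. With $t=\bar t(u)\ge0$, we obtain

$$\begin{aligned}A:=\int_{\bar z(u)}^{\hat z}(\hat z-\zeta)\,m''(\zeta)\,d\zeta&=m(\hat z)-m(\bar z(u))-t(\hat z-\bar z(u))\\&\le D(\hat v,x(t))\\&=\Omega(u)+f(\hat v)-f(u)-t(\hat z-z(u))\\&\le\Omega(u)+f(v)-f(u)+\sqrt\nu\ln2.\end{aligned}$$

Moreover,

$$B:=\int_{\bar z(u)}^{\bar z(v)}\frac{d\zeta}{\hat z-\zeta}\le\ln\frac{\hat z-z(u)}{\hat z-z(v)}=\ln(1+2\|v-u\|_v)\le\ln2+\ln(1+\|v-u\|_v).$$

Now $R(v)-R(u)\le\sqrt{AB}\le\frac12\nu^{1/4}(A/\sqrt\nu+B)$, which gives (2.6). □

## 3 Lower Bounds on Riemannian Distances

In this section and the next, curves $\gamma:[0,\ell]\to Q$ are parametrized by arc length. They are then Lipschitz, $\|\gamma'(a)\|_{\gamma(a)}=1$ almost everywhere, and $\sigma(\gamma(a),\gamma(b))\le|a-b|$. Define

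$$\varphi(U)=\ln\big(1+\omega^{-1}(U)\big),\qquad U\ge0.$$

**Lemma 3.1** *For fixed $x\in Q$, the functions $\varphi(D(\cdot,x))$ and $\varphi(D(x,\cdot))$ are $1$-Lipschitz with respect to $\sigma$. Consequently, for $u,v\in Q$,*

$$\|v-u\|_v\le e^{\sigma(u,v)}-1, \tag{3.1}$$

$$1+\Omega(v)\le2e^{\sigma(u,v)}(1+\Omega(u)). \tag{3.2}$$

*If $u$ lies on the arc (1.1), then*

$$1+\Omega(v)\le e^{\sigma(u,v)}. \tag{3.3}$$

*Proof* Let $U(y)$ be either $D(y,x)$ or $D(x,y)$. Its gradient is $f'(y)-f'(x)$ or $f''(y)(y-x)$, respectively. For $y\ne x$, put $r=\omega^{-1}(U(y))>0$. By (2.3) or (2.1), we have $\|U'(y)\|_y^*\le r$.

Since $\omega'(r)=r/(1+r)$, the gradient of $\varphi(U(y))$ is $U'(y)/r$, which has local norm at most one. The function $\varphi(U)$ is continuous and vanishes only at $x$. Hence it is $1$-Lipschitz along every curve.

In particular, $\ln(1+\|v-u\|_v)\le\varphi(D(u,v))\le\sigma(u,v)$, which is (3.1). Next, $\varphi(\Omega)$ is a minimum of $1$-Lipschitz functions, so it is $1$-Lipschitz, and it vanishes on the arc. From $0\le2\ln(1+r)\le1+r$ we get

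$$1+\Omega\le e^{\varphi(\Omega)}\le2(1+\Omega).$$

This yields (3.2) and (3.3). □

Inequality (3.1) can also be deduced from [4, Lemma 3.1]. For a barrier, $f$ is $\sqrt\nu$-Lipschitz with respect to $\sigma$, as observed there. Hence

$$S(u,v)\le2\sigma(u,v). \tag{3.4}$$

This suffices for Theorem 4.1. For Theorem 4.2 we use in addition that the two terms of $S$ cannot both grow at full speed for long when $\nu>1$.

**Lemma 3.2** *Let $f$ be a $\nu$-self-concordant barrier, and let $\mu=\sqrt{2+2/\sqrt\nu}$. Then*

$$S(u,v)\le\mu\,\sigma(u,v)+7,\qquad u,v\in Q. \tag{3.5}$$

*Proof* Put

$$P(y)=\frac{f(y)-f(u)}{\sqrt\nu},\qquad r(y)=\omega^{-1}(D(u,y)),\qquad G=P+\ln(1+r).$$

By (2.1), $S(u,v)\le G(v)$. For $y\ne u$,

$$G'(y)=\frac{f'(y)}{\sqrt\nu}+\frac{f''(y)(y-u)}{r}.$$

Both summands have local norm at most one. Their local inner product is

$$\frac{\langle f'(y),y-u\rangle}{r\sqrt\nu}=\frac{\omega(r)+\sqrt\nu P}{r\sqrt\nu}\le\frac1{\sqrt\nu}+\frac Pr.$$

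Thus $(\|G'(y)\|_y^*)^2\le\mu^2+2P/r$.

Take a curve $\gamma$ of length $\ell$ from $u$ to $v$. Let $a_*$ be the largest $a\in[0,\ell]$ with $G(\gamma(a))\le\mu a$; it exists because $G(u)=0$. We always have $P(\gamma(a))\le a$. Therefore $r(\gamma(a))>e^{(\mu-1)a}-1$ for $a>a_*$, and for almost all such $a$,

$$\frac d{da}G(\gamma(a))\le\mu+\frac{a}{\mu\,(e^{(\mu-1)a}-1)}.$$

Integrating from $a_*$ to $\ell$ and using $\mu>\sqrt2$, we find

$$G(v)\le\mu\ell+\frac{\pi^2}{6\mu(\mu-1)^2}\le\mu\ell+7 .$$

Taking the infimum over $\gamma$ completes the proof. □

## 4 Riemannian Length of the Central Path

Lemma 2.1 attaches to each point of a curve a window of levels in which the central path is short. We now average over these windows. Put $\tau=\ln\frac53$, and note that $\tau>\frac12$ and $2\sqrt{\ln5}<5\tau$.

**Lemma 4.1** *Let $\gamma$ be a curve of length $\ell$. If $\ell\ge\tau$, or if an endpoint of $\gamma$ lies on the arc (1.1), then*

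$$|R(\gamma(\ell))-R(\gamma(0))|\le5\int_0^\ell\sqrt{1+\Omega(\gamma(a))}\,da. \tag{4.1}$$

*Proof* Let $J$ be the interval between the levels of $\gamma(0)$ and $\gamma(\ell)$. The left-hand side of (4.1) is at most $\int_J\sqrt{m''}$.

Suppose that $\ell\ge\tau$, and consider the windows

$$J_a=\big\{\zeta:|\zeta-z(\gamma(a))|\le\tfrac23\|g\|^*_{\gamma(a)}\big\}.$$

Each $\zeta\in J$ equals $z(\gamma(b))$ for some $b$. If $|a-b|\le\tau$, then $\|\gamma(a)-\gamma(b)\|_{\gamma(a)}\le\frac23$ by (3.1), so $\zeta\in J_a$. Hence the set $\{a\in[0,\ell]:\zeta\in J_a\}$ has measure at least $\tau$. Fubini's theorem and Lemma 2.1 give

$$\tau\int_J\sqrt{m''}\le\int_0^\ell\Big(\int_{J_a}\sqrt{m''}\Big)da\le2\sqrt{\ln5}\int_0^\ell\sqrt{1+\Omega(\gamma(a))}\,da .$$

Now suppose that $0<\ell<\tau$ and that an endpoint $y$ lies on the arc, so that $\Omega(y)=0$. Put $\alpha=e^\ell-1$. By convexity, $\alpha\le\frac23\ell/\tau$. By (3.1), all points of $J$ are within $\alpha\|g\|_y^*$ of $z(y)$. Lemma 2.1 gives

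$$\int_J\sqrt{m''}\le3\alpha\sqrt{\ln5}\le\frac{2\sqrt{\ln5}}{\tau}\,\ell\le5\ell .\qquad\square$$

We are ready for the main result.

**Theorem 4.1** *Let $f$ be a nondegenerate self-concordant function, and let $\gamma$ be a curve of length $\ell$ from $x(t_0)$ to a point of $H$. Then*

$$\rho\le5\int_0^\ell\sqrt{1+\Omega(\gamma(a))}\,da. \tag{4.2}$$

*If $f$ is a $\nu$-self-concordant barrier and $t_0\ge0$, then also*

$$\rho\le12\int_0^\ell\sqrt{\min\{1+\Omega(\gamma(a)),\sqrt\nu\}}\,da. \tag{4.3}$$

*Proof* The function $R$ changes from $0$ to $\rho$ along $\gamma$. So (4.2) follows from Lemma 4.1.

Denote the integrand in (4.3) by $W(a)$. Cut $\gamma$ into $\lceil\ell/(2\tau)\rceil$ pieces of equal length. Each has length at most $2\tau$. If there are several, each has length at least $\tau$. In either case Lemma 4.1 applies to every piece.

Call a piece *near* if $1+\Omega\le\sqrt\nu$ at one of its points, and *far* otherwise. The first piece is near. By (3.2), everywhere on a near piece,

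$$1+\Omega\le2e^{2\tau}\sqrt\nu=\tfrac{50}9\sqrt\nu. \tag{4.4}$$

Thus $1+\Omega\le\frac{50}9W^2$ there. By Lemma 4.1, the increment of $R$ over the piece is at most $5\sqrt{50/9}\int W\le12\int W$.

Next consider a maximal run of consecutive far pieces, of total length $l\ge\tau$. On this run $W=\nu^{1/4}$. Its initial point belongs to a near piece and therefore satisfies (4.4). By Lemma 2.2 and (3.4), the increment of $R$ over the run is at most

$$\nu^{1/4}\big(l+\ln2+\tfrac{25}9\big)\le8\nu^{1/4}l=8\int W.$$

Adding the increments over all near pieces and all runs proves (4.3). □

To express these bounds through distances alone, put

$$\sigma_1=\sigma(x(t_0),H),\qquad \sigma_2=\sigma(x(t_0),x(t_1)),\qquad \kappa_\nu=\sqrt{\frac{1+\sqrt\nu}2}.$$

The index $k$ in $\sigma_k$ counts the ends of the competing curve that must lie on the arc.

**Theorem 4.2** *Let $k\in\{1,2\}$. For every nondegenerate self-concordant $f$,*

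$$\rho\le10k\big(e^{\sigma_k/(2k)}-1\big). \tag{4.5}$$

*If $f$ is a $\nu$-self-concordant barrier, $t_0\ge0$, and $\sigma_k\ge\frac k2\ln\nu$, then*

$$\rho\le\kappa_\nu\big(\sigma_k-\tfrac k2\ln\nu\big)+(10k+5)\,\nu^{1/4}. \tag{4.6}$$

*Proof* Take a curve $\gamma$ of length $\ell$ from $x(t_0)$, ending in $H$ if $k=1$ and at $x(t_1)$ if $k=2$. By (3.3), $1+\Omega(\gamma(a))\le e^a$. For $k=2$ we also have $1+\Omega(\gamma(a))\le e^{\ell-a}$. Hence (4.2) gives

$$\rho\le5k\int_0^{\ell/k}e^{a/2}\,da=10k\big(e^{\ell/(2k)}-1\big).$$

Letting $\ell\to\sigma_k$ proves (4.5).

For (4.6), put $a_0=\frac12\ln\nu$, so that $\ell\ge ka_0$. Let $u=\gamma(a_0)$ and $v=\gamma(\ell-(k-1)a_0)$. Applying Lemma 4.1 and (3.3) to the end portions of $\gamma$, we get

$$R(u)\le10\nu^{1/4},\qquad \rho-R(v)\le10(k-1)\nu^{1/4},\qquad \Omega(u)\le\sqrt\nu .$$

Since $\frac12\mu\nu^{1/4}=\kappa_\nu$, Lemmas 2.2 and 3.2 yield

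$$R(v)-R(u)\le\kappa_\nu(\ell-ka_0)+\nu^{1/4}\big(\tfrac72+\ln2+\tfrac12\big).$$

Add the three bounds on the increments of $R$ and let $\ell\to\sigma_k$. □

For large $\nu$, the negative term in (4.6) absorbs the additive error.

**Corollary 4.1** *If $f$ is a $\nu$-self-concordant barrier with $\nu\ge e^{36}$, then every arc with $t_0\ge0$ satisfies $\rho\le\kappa_\nu\sigma_2$.*

*Proof* We have $\kappa_\nu\ln\nu\ge25\nu^{1/4}$. For $\sigma_2\ge\ln\nu$, use (4.6). For $\sigma_2\le\ln\nu$, inequality (4.5) and convexity give $\rho\le20\nu^{1/4}\sigma_2/\ln\nu\le\kappa_\nu\sigma_2$. □

## 5 Worst-Case Barriers

A single family of planar sets shows that the bounds of Sect. 4 are sharp. Fix $\nu\ge3$, and put $K=\sqrt\nu$ and $p=K+1$. Consider

$$Q=\{(\xi,\eta):\eta>0,\ \eta^p<\xi<2\},$$

$$f(\xi,\eta)=-\ln(\xi-\eta^p)-(\nu-1)\ln\eta-\ln(2-\xi). \tag{5.1}$$

**Lemma 5.1** *The function (5.1) is a nondegenerate $\nu$-self-concordant barrier on the bounded convex set $Q$.*

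*Proof* The function tends to infinity at the boundary of $Q$. Let $d=\xi-\eta^p$ and $q=\eta^p/d$. For a direction $h=(h_1,h_2)$ put

$$X=\frac{h_1-p\eta^{p-1}h_2}{d},\qquad W=\frac{h_2}\eta,\qquad Z=\frac{h_1}{2-\xi}.$$

With $B=p(p-1)q+\nu-1$, we have

$$Df[h]=-X-(\nu-1)W+Z,\qquad D^2f[h,h]=X^2+BW^2+Z^2. \tag{5.2}$$

So the Hessian is positive definite.

Self-concordance follows from the usual compatibility computation (cf. [3, Chap. 5]). Let $F$ be the sum of the first two terms in (5.1). Put $Y^2=p(p-1)qW^2$ and $V=\sqrt{\nu-1}\,|W|$. Then

$$N:=D^2F[h,h]=X^2+Y^2+V^2,$$

$$D^3F[h,h,h]=-2X^3-3XY^2+(p-2)WY^2-2(\nu-1)W^3.$$

Since $0\le p-2\le\sqrt{\nu-1}$, with $A=|X|+V$ we obtain

$$|D^3F[h,h,h]|\le2|X|^3+3AY^2+2V^3=A(3N-A^2)\le2N^{3/2}.$$

Adding $-\ln(2-\xi)$ preserves the self-concordance inequality.

It remains to bound $\lambda=\|f'(x)\|_x^*$. If $pq>2(\nu-1)$, then $B\ge3(\nu-1)$, and (5.2) gives $\lambda^2\le2+(\nu-1)/3\le\nu$.

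Suppose that $pq\le2(\nu-1)$, and put $\theta=d/(d+2-\xi)\in(0,1)$. Since $h_1=d(X+pqW)$, we have $\theta(X+pqW)=(1-\theta)Z$. Therefore

$$Df[h]=-(1-\theta)X-(\nu-1-\theta pq)W+\theta Z.$$

The Cauchy inequality now gives $\lambda^2\le(1-\theta)^2+(\nu-1)^2/B+\theta^2\le\nu$. □

**Lemma 5.2** *For the barrier (5.1), take $g=(-1,0)$ and the arc on which $\xi$ decreases from $1$ to $e^{-T}$, where $T>0$. Then $t_0>0$, $\rho\ge\nu^{1/4}T$, and*

$$\sigma_k\le\frac{\nu^{1/4}T}{\kappa_\nu}+\frac k2\ln\nu+11,\qquad k=1,2. \tag{5.3}$$

*For all sufficiently large $T$, the ends of the arc are also joined by a curve of length at most $2T$ on which $1+\Omega\le\sqrt\nu$.*

*Proof* Use the coordinates $s=-\ln\xi$ and $w=\ln(\xi/\eta^p)>0$. Then $q=1/(e^w-1)$. Since $(\nu-1)/p=K-1$,

$$f=\big[(K-1)w-\ln(1-e^{-w})\big]-K\ln\xi-\ln(2-\xi). \tag{5.4}$$

The bracket is minimal at $w_c=\ln\frac K{K-1}<1$, where $q=K-1$. So the central path is the curve $w=w_c$. On the arc, $t=K/\xi-1/(2-\xi)>0$ and $m''\ge K/\xi^2$. Hence $\rho\ge\sqrt K\,T$.

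Put $b=(\nu-1)/p^2=(K-1)/(K+1)<1$. Then $\sqrt{1+b}=\nu^{1/4}/\kappa_\nu$. In (5.2) we have $X=-ds+q\,dw$ and $W=-(ds+dw)/p$. Since $B/p^2\le q+b$,

$$X^2+BW^2\le(1+q)\,ds^2+b\,(ds+dw)^2+q(1+q)\,dw^2.$$

Thus the length element is at most

$$\sqrt{(1+q)\,ds^2+b\,(ds+dw)^2}+\sqrt{q(1+q)}\,|dw|+\frac{|d\xi|}{2-\xi}. \tag{5.5}$$

Since $dq/dw=-q(1+q)$, we also have

$$\int_{\bar w}^\infty\sqrt{q(1+q)}\,dw=2\ln\Big(\sqrt{q(\bar w)}+\sqrt{1+q(\bar w)}\Big)\le\ln\big(4(1+q(\bar w))\big). \tag{5.6}$$

Consider the curve made of three parts:

1. At $s=0$, increase $w$ from $w_c$ to $1$.
2. For $0\le s\le T$, follow $w(s)=1+2\ln(1+\min\{s,T-s\})$.
3. At $s=T$, decrease $w$ from $1$ to $w_c$.

On the second part, $q\le(1+\min\{s,T-s\})^{-2}$. Thus $\int q\,ds\le2$, while $\int w'\,ds=0$ and $\int(w')^2ds\le8$. By concavity of the square root, the first term of (5.5) contributes there at most

$$\int_0^T\left[\sqrt{1+b}+\frac{q+2bw'+b(w')^2}{2\sqrt{1+b}}\right]ds\le\sqrt{1+b}\,T+5 .$$

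On each of the other two parts it contributes at most $1$. The third term of (5.5) contributes at most $\ln2$ in total. By (5.6), the second term contributes at most $2\ln(4K)$ on the whole curve, and at most $\ln(4K)+\ln8$ on the first two parts.

The first two parts already lead to $H$. Since $7+\ln32<11$ and $6+\ln64<11$, we obtain (5.3) for $k=2$ and $k=1$.

For the last assertion, keep $w=1$ on the second part. There $1+q+b<3$, so the whole curve has length at most $\sqrt3\,T+\ln\nu+11$. This is at most $2T$ for large $T$. All levels of the curve lie in $[z_0,z_1]$, and $w_c\le w\le1$. Hence (2.4) and (5.4) give $\Omega\le(K-1)(w-w_c)\le K-1$. □

Let $\Phi_k(\nu,\sigma)$ be the supremum of $\rho$ over all $\nu$-self-concordant barriers and all their arcs (1.1) with $t_0\ge0$ and $\sigma_k\le\sigma$. We write $\asymp$ for equality up to positive absolute constant factors.

**Theorem 5.1** *Let $\nu\ge3$ and $k\in\{1,2\}$.*

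(i) *For every $\Delta\ge0$ there are a $\nu$-self-concordant barrier, an arc with $t_0\ge0$, and a curve of length $\ell$ joining its ends inside $\{\Omega\le\Delta\}$, such that*

$$\rho\ge\tfrac12\sqrt{\min\{1+\Delta,\sqrt\nu\}}\;\ell .$$

(ii) *If $0<\sigma\le\frac k2\ln\nu$, then $\Phi_k(\nu,\sigma)\asymp e^{\sigma/(2k)}-1$.*

(iii) *If $\sigma\ge\frac k2\ln\nu$, then $\Phi_k(\nu,\sigma)\asymp\nu^{1/4}\big(1+\sigma-\frac k2\ln\nu\big)$, and*

$$-11\,\nu^{1/4}\le\Phi_k(\nu,\sigma)-\kappa_\nu\big(\sigma-\tfrac k2\ln\nu\big)\le(10k+5)\,\nu^{1/4}. \tag{5.7}$$

*All the lower bounds hold already for bounded sets in the plane.*

*Proof* We use repeatedly that a barrier with parameter $\nu'\le\nu$ also has parameter $\nu$.

For (i), put $\nu'=\min\{(1+\Delta)^2,\nu\}$. If $\nu'\ge3$, apply the last assertion of Lemma 5.2 with parameter $\nu'$. Otherwise the required ratio is less than one, and we take any arc from Lemma 5.2 as its own competing curve.

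The upper bounds in (ii) and (iii) follow from Theorem 4.2. In (iii), arcs with $\sigma_k<\frac k2\ln\nu$ are covered by (4.5).

For the lower bounds, choose $T$ so that the right-hand side of (5.3) equals $\sigma$. This gives

$$\Phi_k(\nu,\sigma)\ge\kappa_\nu\big(\sigma-\tfrac k2\ln\nu-11\big); \tag{5.8}$$

when no such $T>0$ exists, the inequality is trivial. As $\kappa_\nu\le\nu^{1/4}$, we obtain (5.7).

Now let $\sigma\le\frac k2\ln\nu+12$, and put $\nu'=e^{2(\sigma-12)/k}\le\nu$. If $\nu'\ge3$, then (5.8) for $\nu'$ gives

$$\Phi_k(\nu,\sigma)\ge\kappa_{\nu'}\ge2^{-1/2}e^{(\sigma-12)/(2k)}.$$

If $\nu'<3$, then $\sigma<14$, and an arc of length $\sigma$ from Lemma 5.2 shows that $\Phi_k(\nu,\sigma)\ge\sigma$. In both cases $\Phi_k$ is at least a positive absolute constant times $e^{\sigma/(2k)}-1$.

This proves (ii), and also the order estimate in (iii) for $\sigma\le\frac k2\ln\nu+12$. For larger $\sigma$, that estimate follows from (5.8). □

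By (i), any nondecreasing function of $\Omega$ that can replace the weight in (4.3) is at least a constant multiple of that weight.

## 6 Applications

### 6.1 Minimization without a Barrier

Inequality (4.5) applies to arbitrary pairs of points.

**Corollary 6.1** *Let $f$ be a nondegenerate self-concordant function and $x,y\in Q$. The straight segment $[x,y]$, and the curve along which $f'$ moves linearly from $f'(x)$ to $f'(y)$, both have length at most $20(e^{\sigma(x,y)/4}-1)$.*

*Proof* Assume $x\ne y$. The second curve exists because $f'(Q)$ is convex. It is the central path of $f-\langle f'(x),\cdot\rangle$ for $g=f'(y)-f'(x)$ and $0\le t\le1$. Subtracting a linear function does not change the metric, so (4.5) applies.

By Proposition 2.1(iii), $f'$ is an isometry between the metrics of $f$ and $f_*$. It maps $[x,y]$ to a curve along which $f_*'$ moves linearly. This gives the bound for the segment. □

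In particular, if $f$ has a minimizer $x_f$, the path $f'(x(t))=tf'(\bar x)$ can be traced from $\bar x$ to the region of quadratic convergence in $O(e^{\sigma(\bar x,x_f)/4})$ Newton steps. Example 1.1 shows that the exponent $\frac14$ in the bound on its length cannot be reduced.

### 6.2 Reaching an Affine Plane

Let $f$ be a $\nu$-self-concordant barrier with minimizer $x_f$. Suppose that $\mathcal F=\{x\in Q:Ax=b\}$ is nonempty and does not contain $x_f$. Consider the path

$$\operatorname{argmin}\{f(x):Ax=Ax_f+\theta(b-Ax_f)\},\qquad0\le\theta\le1. \tag{6.1}$$

Corollary 5.1 in [4] bounds its length by $O(1)\nu^{1/4}(\sigma(x_f,\mathcal F)+\ln\nu)$. The term $\ln\nu$ can be replaced by a constant.

**Corollary 6.2** *The path (6.1) has length at most $\nu^{1/4}(\sigma(x_f,\mathcal F)+\ln2)$.*

*Proof* Restrict $f$ to the affine subspace on which $A(x-x_f)$ is a multiple $\theta$ of $b-Ax_f$, and take $x_f$ as the origin. The restriction is a $\nu$-self-concordant barrier. The path (6.1) is its central path for the linear function $\theta$, with $t_0=0$.

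Apply Lemma 2.2 to the restriction, with $u=x_f$ and any $v\in\mathcal F$. The value $S(u,v)$ is unchanged by restriction. So we may bound it by (3.4), using the distance in the whole of $Q$, and then take the infimum over $v$. □

### 6.3 Minimization of a Linear Objective

Let $f$ be a $\nu$-self-concordant barrier, $g=-c$ and $t_0\ge0$. Then $H$ consists of the points whose objective value is no worse than $\langle c,x(t_1)\rangle$. Inequality (4.3) gives

$$\rho\le12\,\nu^{1/4}\sigma(x(t_0),H).$$

This removes from [4, Theorem 5.3] the term $\ln\nu$, the boundedness of $Q$, and the assumption that $H$ is separated from $x(t_0)$.

For methods that control proximity, the barrier parameter disappears altogether.

**Corollary 6.3** *Let $f$ be any nondegenerate self-concordant function. Suppose that $y_0=x(t_0)$, $y_N\in H$, and $\|y_{i+1}-y_i\|_{y_i}\le\frac23$ for $0\le i<N$. Then*

$$\rho\le3\sum_{i=0}^{N-1}\sqrt{1+\Omega(y_i)}.$$

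*In particular, if $\Omega(y_i)\le\Delta$ for all $i<N$, then $N\ge\rho/(3\sqrt{1+\Delta})$.*

*Proof* We have $|z(y_{i+1})-z(y_i)|\le\frac23\|g\|^*_{y_i}$. By Lemma 2.1, $R(y_{i+1})-R(y_i)\le3\sqrt{1+\Omega(y_i)}$. Sum over $i$. □

Thus a short-step method can beat path-following by a large factor $M$ only if some iterate has proximity at least of order $M^2$.
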